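# On the degree conditions for randomly H-colouring a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a finite graph, possibly with loops. An *$H$-colouring* of a simple graph $G$ is a homomorphism from $G$ to $H$. Cooper, Dyer and Frieze showed that if $H$ is connected, has a loop and is not a fully looped clique, then every large degree $r$ is *slow*: on some $r$-regular graphs, all cautious Markov chains for sampling $H$-colourings need exponential time. We prove the converse. Every cofinite subset of $\{3,4,\dots\}$ is exactly the set of slow degrees $r\ge3$ of some $H$, and at the other degrees the Glauber dynamics has linear relaxation time on all regular graphs. The same construction shows that, given two non-isomorphic infinite connected transitive graphs of finite degree, the second having site percolation threshold below 1, some $H$ has a unique Gibbs measure on the first but not on the second. Finally, for each fixed $\Delta\ge3$, it is undecidable whether a given $H$ has ergodic Glauber dynamics on all graphs of maximum degree at most $\Delta$.

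## 1 Introduction

We consider what the general theory of random $H$-colourings can say when the graph being coloured does not have large degree.

Let $H$ be a graph on $h$ vertices, with loops allowed, and let $G=(V,E)$ be a simple graph on $n$ vertices. An *$H$-colouring* assigns a vertex of $H$ to each vertex of $G$ so that edges go to edges. The *Glauber dynamics* picks a random vertex and gives it a colour chosen uniformly from those its neighbours permit. Its *relaxation time* is the reciprocal of its spectral gap. Relaxation time $O(n)$ implies mixing time $O(n^2)$. A vertex of $H$ is *universal* if it is adjacent to every vertex, itself included. If $H$ has one, the dynamics is ergodic on every $G$.

A chain is *$d$-cautious* if each step recolours at most $d$ vertices. Call $G$ *$(\xi,\zeta)$-torpid* if every ergodic $\xi n$-cautious chain on its $H$-colourings, with uniform stationary distribution, has mixing time at least $\zeta^n$. Call a degree $r\ge3$ *slow* for $H$ if, for some $\xi>0$ and $\zeta>1$, there are arbitrarily large $r$-regular $(\xi,\zeta)$-torpid graphs.

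Cooper, Dyer and Frieze [9] proved that all sufficiently large degrees are slow whenever $H$ is connected, has a loop, and is not a fully looped clique. Their torpid graphs are random regular graphs and random regular bipartite graphs. For weighted independent sets much more is known. There is a single critical degree, it is determined by the regular tree, and random bipartite graphs are torpid above it [8, 13, 14, 19, 22]. One might hope to sharpen the theorem of [9] in the same way for every $H$. Our first result shows that this is impossible. We write **whp** for "with probability tending to 1 as $n\to\infty$".

**Theorem 1** *Let $S_0\subseteq S$ be cofinite subsets of $\{3,4,\dots\}$. There are a graph $H$ with a universal vertex and a constant $C$ such that the following hold for all $r\ge3$.*

*(i) If $r\notin S$, the Glauber dynamics has relaxation time at most $Cn$ on every $r$-regular graph.*

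*(ii) If $r\in S\setminus S_0$, then $r$ is slow. However, the relaxation time is at most $Cn$ on every triangle-free $r$-regular graph, and* **whp** *on a random $r$-regular graph.*

*(iii) If $r\in S_0$, a random $r$-regular bipartite graph is* **whp** *$(\xi,\zeta)$-torpid, for some $\xi>0$ and $\zeta>1$.*

So, for the graphs $H$ covered by the result of [9] above, the sets of slow degrees are precisely the cofinite sets. For example, the slow degrees between 3 and 1000 can be the primes. Or degree 3 can be slow while random regular graphs mix rapidly up to degree 1000.

Theorem 1 follows from a more general construction. A function or property of pairs $(G,v)$ is *local* if, for some fixed $R$, it depends only on the isomorphism type of the rooted ball of radius $R$ about $v$. We call $G$ an *$\alpha$-expander* if every $X\subseteq V$ with $|X|\le n/2$ has at least $\alpha|X|$ neighbours outside $X$.

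**Theorem 2** *Let $\Delta\ge3$, let $\mathcal P$ be a local property, and let $\alpha,\xi\in(0,1)$. There are a fully looped graph $H$ with a universal vertex and a constant $C$ such that, for every $G$ of maximum degree at most $\Delta$:*

*(a) if no vertex has $\mathcal P$, the Glauber dynamics has relaxation time at most $Cn$;*

*(b) if every vertex has $\mathcal P$, and $G$ is an $\alpha$-expander with $n\ge7$, then $G$ is $(\xi,2)$-torpid.*

The closest earlier result is due to Sly [21], who constructed a spin system with a unique Gibbs measure on a regular tree but several on another graph of the same degree. In section 4 we show that any infinite connected transitive graph of finite degree can replace the tree. The second graph can then be any other such graph with site percolation threshold below 1, and the degrees need not agree. Some other failures of monotonicity are also known. Brightwell, Häggström and Winkler [3] found graphs on which uniqueness is not monotone in the activity. Li, Lu and Yin [16] observed that, for weighted two-spin systems, uniqueness on the tree need not be monotone in the degree.

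We prove Theorem 2 in section 2 and Theorem 1 in section 3. In section 5 we turn to the other degree condition in [9]. For connected $H$ with a loop, that paper gives a polynomial-time test for ergodicity on all graphs of maximum degree at most $\Delta$, valid in particular when $\Delta\ge h$. We show that no test exists for any fixed $\Delta\ge3$, nor in the range $\Delta\ge h-\log\log h$.

## 2 Proof of Theorem 2

We run the Widom–Rowlinson model together with many auxiliary gases of low density. The densities of these gases at $v$ determine the subgraph counts around $v$, and so reveal whether $v$ has $\mathcal P$. We couple about $1/\eta$ gases to the Widom–Rowlinson model, each with strength $\eta$. Their combined effect is to set the activity at $v$ to a value of our choice, while the unwanted interactions have total size $O(\eta)$.

Throughout this section $G$ is finite, with maximum degree at most $\Delta$.

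### Three standard facts

For a distribution $\pi$ on colourings, let $\mathrm{Var}_v f$ be the variance of $f$ conditional on all colours except that of $v$. Put
$$\mathcal E_\pi(f)=\sum_v\mathbf E_\pi\mathrm{Var}_vf,$$
and let $C(\pi)$ be the least constant with $\mathrm{Var}_\pi f\le C(\pi)\mathcal E_\pi(f)$ for all $f$. The relaxation time of the Glauber dynamics for $\pi$ is $nC(\pi)$.

**F1** Suppose the colourings are partitioned into $A_+,B,A_-$, where members of $A_+$ and $A_-$ always differ at more than $\xi n$ vertices, and $\pi(B)\le\epsilon\min\pi(A_\pm)$. Then any $\xi n$-cautious chain with stationary distribution $\pi$ needs at least $1/(4\epsilon)$ steps to come within variation distance $\frac14$ of $\pi$.

To see this, start from $\pi$ conditioned on the lighter of $A_\pm$. At each time the chain lies in $B$ with probability at most $\epsilon$, and it cannot leave its initial set without entering $B$.

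**F2** (Dobrushin's condition.) Suppose that for each site $v$ we are given a law on a finite set of values, defined for every assignment to the other sites. Let the *influence* $c_{vu}$ be the largest change in this law, in variation distance, caused by altering site $u$. Suppose $\sum_uc_{vu}\le\frac12$ for all $v$. If there are finitely many sites, any $\pi$ with these conditional laws has $C(\pi)\le2$. If there are countably many, and the laws are continuous in the assignment, there is at most one such $\pi$.

See [10, 12, 23]. The first assertion holds because a Glauber step contracts the sum of the single-site oscillations of any function by a factor $1-1/(2n)$.

**F3** Give the vertices of a graph $H^*$ positive rational weights, and let $\pi$ be the distribution on $H^*$-colourings proportional to the product of the weights. Scale the weights to integers, and form $H$ by replacing each vertex with that many twins. Then the uniform distribution $\hat\pi$ on $H$-colourings projects to $\pi$, and $C(\hat\pi)\le C(\pi)+1$.

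Indeed, given the projection, the choices of twin are independent. So the expected conditional variance of $f$ is at most $\mathcal E_{\hat\pi}(f)$. The conditional mean $\bar f$ has $\mathcal E_\pi(\bar f)\le\mathcal E_{\hat\pi}(f)$ by Jensen's inequality.

### Dilute gases

A *gas* consists of types $1,\dots,k$, a set $J$ of *conflicting* pairs of distinct types, and a rational *activity* $z>0$. A configuration is a map $s:V\to\{0,1,\dots,k\}$ in which adjacent vertices never carry conflicting types. Its weight is $z^{|\{v:s_v\ne0\}|}$. Let $p(G,v)$ be the probability that $s_v=1$. Put $D=k(\Delta+1)$, and call the gas *dilute* if $z\le1/(12D)$.

A *particle* is a pair $(v,i)$ of a vertex and a type. Two particles are *incompatible* if they have the same vertex, or have adjacent vertices and conflicting types. Each particle is incompatible with at most $D$ particles. If particle $q$ is given activity $z_q\le2z$, the partition function of a dilute gas has the Mayer expansion
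$$\ln Z=\sum_{m\ge1}\frac1{m!}\sum_{q_1,\dots,q_m}\phi(q_1,\dots,q_m)\,z_{q_1}\cdots z_{q_m}.\tag{1}$$
Here
$$\phi(q_1,\dots,q_m)=\sum_{M}\prod_{ab\in M}\bigl(-\mathbf 1[q_a,q_b\text{ incompatible}]\bigr),$$
where $M$ ranges over connected graphs on $\{1,\dots,m\}$. Penrose's inequality bounds $|\phi|$ by the number of spanning trees of the incompatibility graph. (See [20] for both statements.) Hence, for each $q_1$,
$$\frac1{(m-1)!}\sum_{q_2,\dots,q_m}|\phi(q_1,\dots,q_m)|\le\frac{m^{m-2}D^{m-1}}{(m-1)!}\le(eD)^{m-1}.\tag{2}$$

**Lemma 3** *For every local function $g$ and every $\delta>0$, there are dilute gases with marginals $p_1,\dots,p_\ell$, and reals $a_0,\dots,a_\ell$, such that for all $G$ and $v$,*
$$\Bigl|g(G,v)-a_0-\sum_{j=1}^\ell a_jp_j(G,v)\Bigr|\le\delta.$$

**Proof** For a connected rooted graph $F$, let $\mathrm{inj}(F;G,v)$ count the injective homomorphisms $F\to G$ taking the root to $v$. Let $g$ have radius $R$. Up to isomorphism, there are finitely many rooted graphs of maximum degree at most $\Delta$ with all vertices within distance $R$ of the root. Order them by number of vertices plus edges. The matrix counting injective rooted homomorphisms between them is then triangular, with positive diagonal (cf. [17]). So $g$ is a linear combination of the functions $\mathrm{inj}(F;\cdot)$, and it suffices to approximate one of these.

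If $F$ has one vertex, the function is constant. Otherwise let $F$ have vertices $1,\dots,k$ and root 1. For each $J\subseteq E(F)$, take the gas with $k$ types, conflicts $J$ and activity $z$. Differentiating (1) gives
$$p_J(G,v)=\sum_{m\ge1}\frac{z^m}{(m-1)!}\sum_{q_2,\dots,q_m}\phi_J\bigl((v,1),q_2,\dots,q_m\bigr).$$
We claim that, uniformly in $G$ and $v$,
$$\sum_{J\subseteq E(F)}(-1)^{|J|}p_J(G,v)=z^k\,\mathrm{inj}(F;G,v)+O(z^{k+1}).\tag{3}$$

If a tuple of particles omits type $i$, then $\phi_J$ is unchanged when an edge of $F$ at $i$ is added to or removed from $J$. Such tuples therefore cancel, and this includes all those with $m<k$. By (2), tuples with $m>k$ contribute $O(z^{k+1})$.

The remaining tuples contain each type once. Up to the $(k-1)!$ orderings, they correspond to maps $\psi:\{1,\dots,k\}\to V$ with $\psi(1)=v$. The factor in $\phi_J$ for a pair $ij$ is
$$-\mathbf 1[\psi(i)=\psi(j)]-\mathbf 1[ij\in J]\,\mathbf 1[\psi(i)\psi(j)\in E].$$
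The alternating sum over $J$ removes every $M$ which does not contain $F$. All graphs containing $F$ are connected, and summing over them leaves
$$\prod_{ij\in E(F)}\mathbf 1[\psi(i)\psi(j)\in E]\prod_{ij\notin E(F)}\bigl(1-\mathbf 1[\psi(i)=\psi(j)]\bigr).$$
This is 1 if $\psi$ is an injective homomorphism, and 0 otherwise. So (3) holds. Divide by $z^k$ and take $z$ small. $\square$

For a function of $y\in\{0,1\}^V$, let $\nabla_v$ denote its value with $y_v=1$ minus its value with $y_v=0$.

**Lemma 4** *In a dilute gas, change the activity of each particle $(u,1)$ to $z(1+\theta y_u)$, where $|\theta|\le\frac12$. Let $L(y)$ be the logarithm of the partition function. Then, for all $v$ and $y$,*
$$\sum_{u\ne v}\max|\nabla_u\nabla_vL|\le\theta^2,\qquad|\nabla_vL(y)-\theta p(G,v)|\le2\theta^2.$$

**Proof** Suppose an $m$-tuple in (1) contains $(u,1)$ exactly $n_u$ times. It depends on $y$ through the factor $\prod_u(1+\theta y_u)^{n_u}$. Applying $\nabla_u\nabla_v$ to this factor gives at most $\theta^2n_un_v2^m$ in absolute value. Since $\sum_un_u\le m$, the symmetry of $\phi$ and (2) give
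$$\sum_{u\ne v}\max|\nabla_u\nabla_vL|\le\theta^2\sum_{m\ge1}m(2z)^m(eD)^{m-1}\le8z\theta^2\le\theta^2.$$
It follows that $\nabla_vL(y)$ is within $\theta^2$ of $\nabla_vL(0)=\ln(1+\theta p(G,v))$. This in turn is within $\theta^2$ of $\theta p(G,v)$. $\square$

### The graph H

Put $\gamma=(1-\xi)/3$ and $\Lambda=\max\{9^{2/(\alpha\gamma)},\,2^\Delta/\alpha\}$. Define
$$g(G,v)=\begin{cases}\ln\Lambda+1&\text{if $v$ has $\mathcal P$,}\\-\ln(8\Delta)-1&\text{otherwise.}\end{cases}$$
Apply Lemma 3 with $\delta=\frac13$, and let $a=\sum_{j\ge1}|a_j|$. Choose rationals $\beta>0$ and $0<\eta\le\frac12$ with $|\ln\beta-a_0|\le\frac13$ and $(2a+\ell)\eta\le\frac13$.

Take $\lfloor|a_j|/\eta\rfloor$ copies of the $j$th gas, each with $\theta=\eta\,\mathrm{sign}(a_j)$. Index all these copies by a set $I$, so that $|I|\le a/\eta$. Write $z_i,\theta_i,L_i$ for the data of copy $i$.

The vertices of $H^*$ are the pairs $(x,s)$, where $x\in\{-,0,+\}$ and $s=(s^i)_{i\in I}$ lists a type or 0 for each copy. Two vertices $(x,s)$ and $(x',s')$, possibly equal, are adjacent unless $\{x,x'\}=\{-,+\}$ or some $s^i$ conflicts with $s'^i$. Writing $y=\mathbf 1[x\ne0]$, the weight of $(x,s)$ is
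$$\beta^{y}\prod_{i\in I}z_i^{\mathbf 1[s^i\ne0]}(1+\theta_iy)^{\mathbf 1[s^i=1]}.$$
Form $H$ from $H^*$ as in F3. It is fully looped, and the twins of $(0,0)$ are universal.

From now on $x$, $s$ and $y$ denote vectors indexed by $V$, and we call $v$ *occupied* if $y_v=1$. Let $\pi$ be the weighted distribution of $(x,s)$, and $\nu$ the marginal distribution of $x$. Given $x$, the copies are independent gases of the kind considered in Lemma 4. Call their joint law $\mu_x$. Thus, on those $x$ with no edge joining $+$ to $-$,
$$\nu(x)\propto e^{U(y)},\qquad U(y)=\ln\beta\sum_vy_v+\sum_{i\in I}L_i(y).$$

By Lemma 4, $\nabla_vU$ differs from $\ln\beta+\sum_ja_jp_j(G,v)$ by at most $2|I|\eta^2+\ell\eta\le\frac13$. Hence $|\nabla_vU-g(G,v)|\le1$. For all $y$ we therefore have
$$e^{\nabla_vU}\ge\Lambda\ \text{ if $v$ has $\mathcal P$},\qquad e^{\nabla_vU}\le\frac1{8\Delta}\ \text{ otherwise}.\tag{4}$$
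Lemma 4 also gives
$$\sum_{u\ne v}\max|\nabla_u\nabla_vU|\le|I|\eta^2\le1.\tag{5}$$

### The relaxation time

An atypical state of the gases can give a vertex the wrong activity, so we cannot apply F2 directly to $\pi$. We use a two-scale argument of the kind introduced by Lu and Yau [18]. Below, $K$ denotes a constant independent of $G$, whose value may change from line to line.

**Lemma 5** $C(\pi)\le K(1+C(\nu))$.

**Proof** In a single copy with $k$ types, each neighbour has influence at most $2kz\le1/(6\Delta)$, so F2 applies. Variance is subadditive over independent copies, and so $C(\mu_x)\le2|I|$. Hence, for any $f$,
$$\mathbf E_\nu\mathrm{Var}_{\mu_x}f\le K\mathcal E_\pi(f).\tag{6}$$

Let $\bar f(x)=\mathbf E_{\mu_x}f(x,\cdot)$, and let $x^v$ be $x$ with $x_v$ reset to 0. Since $\bar f(x^v)$ does not depend on $x_v$,
$$\mathrm{Var}_\nu\bar f\le C(\nu)\sum_v\mathbf E_\nu\bigl(\bar f(x^v)-\bar f(x)\bigr)^2.\tag{7}$$

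For fixed $x$, the density $\rho_v=d\mu_{x^v}/d\mu_x$ is a function of $s_v$ alone, and is at most $K$. We have
$$\bar f(x^v)-\bar f(x)=\mathbf E_{\mu_x}\bigl[\rho_v\,(f(x^v,s)-f(x,s))\bigr]+t_v,\qquad t_v=\mathrm{Cov}_{\mu_x}\bigl(f(x,\cdot),\rho_v\bigr).$$
An update at $v$ takes $(x,s)$ to $(x^v,s)$ with probability at least $1/K$. So the first term has mean square at most $K\,\mathbf E_\pi\mathrm{Var}_vf$.

For the second term, the bound on $C(\mu_x)$ gives $\mathrm{Var}_{\mu_x}(\sum_vt_v\rho_v)\le K\sum_vt_v^2$. Therefore
$$\sum_vt_v^2=\mathrm{Cov}_{\mu_x}\Bigl(f,\sum_vt_v\rho_v\Bigr)\le\Bigl(K\,\mathrm{Var}_{\mu_x}f\,\sum_vt_v^2\Bigr)^{1/2},$$
and so $\sum_vt_v^2\le K\,\mathrm{Var}_{\mu_x}f$. By (6), the sum in (7) is now at most $K\mathcal E_\pi(f)$. Adding (6) and (7) proves the lemma. $\square$

### Completing the proof

(a) Suppose no vertex has $\mathcal P$. Under $\nu$, given the other spins, $x_v$ takes the value 0 with weight 1, and each permitted sign with weight $e^{\nabla_vU}$. By (4), it is nonzero with probability at most $1/(4\Delta)$. So the neighbours of $v$ have total influence at most $\frac14$.

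A non-neighbour $u$ does not affect which signs are permitted. Its influence is therefore at most $\frac14\max|\nabla_u\nabla_vU|$, and by (5) these influences also total at most $\frac14$. Thus $C(\nu)\le2$ by F2. Lemma 5 and F3 give (a).

(b) Suppose every vertex has $\mathcal P$ and $G$ is an $\alpha$-expander. Let $n_+,n_-,n_0$ count the three values in $x$. Let $A_\pm$ be the event $n_\pm\ge(1-\gamma)n$, and let $B$ be the rest. Members of $A_+$ and $A_-$ differ at $(1-2\gamma)n>\xi n$ vertices or more.

On $B$ we have $n_0+\min n_\pm>\gamma n$. All outside neighbours of the smaller sign class have value 0, so $n_0\ge\alpha\min n_\pm$. Hence $n_0\ge\alpha\gamma n/2$. Comparing each $x\in B$ with the all-plus configuration, (4) gives
$$\nu(B)\le3^n\Lambda^{-\alpha\gamma n/2}\le3^{-n}.$$
By symmetry, $\nu(A_+)=\nu(A_-)\ge\frac13$. Now F1 gives mixing time at least $3^{n-1}/4$, which exceeds $2^n$ for $n\ge7$. This completes the proof of Theorem 2. $\square$

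## 3 Proof of Theorem 1

Choose $\Delta\ge5$ so that every $r>\Delta$ lies in $S_0$. We treat small and large degrees with separate graphs $H_1$ and $H_2$, and then take their product.

### Degrees at most Δ

Say that $v$ has $\mathcal P$ if its degree is in $S_0$, or if its degree is in $S$ and at least two triangles meet its closed neighbourhood. This is a local property.

The second eigenvalue of a random $r$-regular bipartite graph is **whp** at most $2\sqrt{r-1}+o(1)$ [6]. So, for some $\alpha_0\in(0,1)$ and all $3\le r\le\Delta$, this graph is **whp** an $\alpha_0$-expander. Let $H_1$ be given by Theorem 2, with $\alpha=\alpha_0/(2\Delta)$ and $\xi=\frac12$.

**Case 1:** $r\notin S$. No vertex of an $r$-regular graph has $\mathcal P$, so Theorem 2(a) applies.

**Case 2:** $r\in S_0$ and $r\le\Delta$. Every vertex of an $r$-regular graph has $\mathcal P$. So Theorem 2(b) applies **whp** to the random bipartite graph.

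**Case 3:** $r\in S\setminus S_0$. No vertex of a triangle-free $r$-regular graph has $\mathcal P$. The same holds **whp** in a random $r$-regular graph, since **whp** it has no subgraph on at most seven vertices with more edges than vertices [2]. So Theorem 2(a) applies to these graphs.

To see that $r$ is slow, take a large $r$-regular $\alpha_0$-expander. Replace each vertex by a clique $K_r$, attaching one of the original edges to each clique vertex. The new graph is $r$-regular, and all its vertices have $\mathcal P$.

Let $X$ contain at most half its vertices, have $b$ outside neighbours, and contain $t$ whole cliques. At most $b$ cliques are partly in $X$, so $|X|\le r(t+b)$. Every other clique joined to one of the $t$ whole cliques contains an outside neighbour of $X$, so $b\ge\alpha_0t$. Hence $b\ge\alpha|X|$, and Theorem 2(b) applies.

### Degrees above Δ

Let $\lambda_c(r)=(r-1)^{r-1}/(r-2)^r$, which decreases with $r$. Choose a rational $\lambda$ with $\lambda_c(\Delta+1)<\lambda<\lambda_c(\Delta)$. We use two known results on the hard-core distribution, which gives an independent set $X$ probability proportional to $\lambda^{|X|}$.

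First, since $\lambda<\lambda_c(\Delta)$, its Glauber dynamics has relaxation time $O(n)$ on all graphs of maximum degree at most $\Delta$ [8].

Second, let $r\ge6$ and $\lambda>\lambda_c(r)$, and let $G$ be a random $r$-regular bipartite graph with sides $V_1,V_2$. For some $\xi>0$, the following holds **whp**. The event
$$\bigl||X\cap V_1|-|X\cap V_2|\bigr|\le\xi n$$
is exponentially less likely than each of the two events that one side leads by more than $\xi n$. This is due to [19] near $\lambda_c(r)$, and to [13] in general. See also [14, section 2].

Let $H_2$ be the graph obtained from the hard-core model by F3. It has a universal vertex, and relaxation time $O(n)$ when the degrees are at most $\Delta$. For each $r>\Delta$, the random bipartite graph **whp** has a partition as in F1, with $\epsilon$ exponentially small.

### The product

Let $H=H_1\times H_2$, in which two pairs are adjacent when they are adjacent in both coordinates. Then $H$ has a universal vertex. A uniform $H$-colouring is a pair of independent uniform colourings, with laws $\pi_1$ and $\pi_2$, say.

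Subadditivity of variance gives $C(\pi_1\times\pi_2)\le C(\pi_1)+C(\pi_2)$. This proves the upper bounds, since these concern only degrees at most $\Delta$. A partition as in F1 for either factor pulls back to one for the product, and this proves the lower bounds. $\square$

## 4 Gibbs measures

Now let $G$ be infinite and connected. A *Gibbs measure* is a distribution on its $H$-colourings such that, given the colours outside any finite set, the colouring of that set is uniform among those permitted. If $H$ has a universal vertex, a Gibbs measure exists by compactness. Let $p_c(G)$ be the critical probability for site percolation.

**Theorem 6** *Let $H$ be the graph constructed in section 2, and let $G$ be infinite and connected, with maximum degree at most $\Delta$. If no vertex has $\mathcal P$, the Gibbs measure is unique. If every vertex has $\mathcal P$ and $p_c(G)<1-\alpha$, it is not unique.*

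**Proof** Suppose no vertex has $\mathcal P$, and take any Gibbs measure. Given $(x,s)$, the twins are independent and uniform, so it suffices to determine the law of $(x,s)$. Given $x$, the variables $s^i_v$ satisfy the condition of F2. So their conditional law is a uniquely determined measure $\mu_x$, which is the limit of the corresponding laws on finite induced subgraphs exhausting $G$.

Given $s$ and the other spins, the odds of a permitted sign at $v$ against 0 are
$$\omega(s_v)=\beta\prod_i(1+\theta_i)^{\mathbf 1[s^i_v=1]}.$$
Given only the other spins, the odds are therefore $\mathbf E_{\mu_{x^v}}\omega(s_v)$. On a finite graph this expression equals $e^{\nabla_vU}$.

In the Mayer series for a marginal at $v$, the $m$th term involves only vertices within distance $m$ of $v$. By (2), the finite-graph odds thus converge uniformly in $x$. So the limit is continuous in $x$ and inherits (4) and (5). The influence bounds in the proof of Theorem 2(a) now apply, and F2 determines the law of $x$.

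Next suppose every vertex has $\mathcal P$. We use the random-cluster representation of the Widom–Rowlinson model, as in [3]. Let $W$ be a finite set containing a fixed vertex $o$. Let $G'$ be induced by the vertices within distance $R+1$ of $W$, where $R$ is the radius of $\mathcal P$. Take a uniform $H$-colouring of $G'$, conditioned on $x=+$ outside $W$.

The law of $y$ is proportional to $e^{U(y)}2^{\kappa(y)}$, where $\kappa$ counts the occupied components contained in $W$. Given $y$, these components have independent uniform signs. Occupying one more vertex reduces $\kappa$ by at most $\Delta$. By (4), the conditional odds that $v\in W$ is occupied are therefore at least $\Lambda2^{-\Delta}\ge1/\alpha$. So $y$ dominates site percolation of density $1-\alpha$. It follows that
$$\mathbf{Pr}(x_o=+)-\mathbf{Pr}(x_o=-)=\mathbf{Pr}(\text{an occupied path leads from $o$ out of $W$})$$
is bounded below by a positive constant independent of $W$. A subsequential limit as $W\uparrow V$ is a Gibbs measure, and exchanging $+$ and $-$ gives a different one. $\square$

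**Corollary 7** *Let $G_1,G_2$ be infinite connected vertex-transitive graphs of finite degree. Some $H$ with a universal vertex has a unique Gibbs measure on $G_1$, but not on $G_2$, if and only if $G_1\not\cong G_2$ and $p_c(G_2)<1$.*

**Proof** If $G_1\not\cong G_2$, then by König's lemma their rooted balls of some radius $R$ differ. Let $\mathcal P$ say that the $R$-ball is that of $G_2$, and apply Theorem 6 with $\alpha<1-p_c(G_2)$.

Conversely, the graphs must clearly be non-isomorphic. If $H$ has a universal vertex, any two conditional laws at a site are within variation distance $1-1/h$. Van den Berg and Maes [1] proved uniqueness whenever the largest such distance is less than $p_c$. So $p_c(G_2)=1$ forces uniqueness. $\square$

For example, Theorem 6 gives an $H$ with several Gibbs measures on $\mathbb Z^2$, but only one on $\mathbb Z^3$ and on each regular tree of degree 3 to 1000.

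## 5 Connectedness of chain

Let $H$ be connected and have a loop. Brightwell and Winkler [4] showed that the Glauber dynamics is ergodic on all graphs exactly when $H$ is dismantlable, which can be tested in polynomial time. Cooper, Dyer and Frieze [9] showed that otherwise there is a counterexample with at most $2h$ vertices and maximum degree at most $\max_w|N_H(w)|\le h$. So, for $\Delta$ at least this large, the same test decides the following question.

**Q** Is the Glauber dynamics for $H$ ergodic on every graph of maximum degree at most $\Delta$?

For smaller $\Delta$, this question underlies the *mobility* of $H$, introduced in [5]. Undecidability is known for some other mixing properties, such as block gluing of $H$-colourings of $\mathbb Z^2$ [7] and fast mixing of open quantum systems [11].

**Theorem 8** *For connected graphs $H$ with a loop, Q is undecidable for each fixed $\Delta\ge3$. It is also undecidable when $\Delta$ is part of the input and $\Delta\ge h-\varphi(h)$, where $\varphi$ is any fixed computable, nondecreasing, unbounded function.*

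We use the theorem of Gurevich and Koryakov [15] that it is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane. Given a tile set, we first construct a graph $H'$ for $\Delta=3$.

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z_2^3$, and let $w=w_1\cdots w_6$ be the word $213213$. A *working colour* consists of:

- a *position* $p\in\mathbb Z_2^3$;
- tiles $\tau_0,\tau_1,\tau_2,\tau_3$, such that $\tau_1$ fits to the right of $\tau_2$ and on top of $\tau_3$;
- *flags* $b_0,\dots,b_6\in\{0,1\}$, with $b_0b_6=0$.

Two working colours are adjacent if, for some $i\in\{1,2,3\}$,
$$p'=p+e_i,\qquad\tau_i=\tau_0',\qquad\tau_i'=\tau_0,$$
and also $b_{t-1}\le b_t'$ and $b_{t-1}'\le b_t$ whenever $w_t=i$.

There is also an *escape colour* for each set $X$ of two positions. It is adjacent to all escape colours, itself included, to all working colours with position in $X$, and to all working colours with $b_0=1$. This defines $H'$, which is connected and has a loop.

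Consider an $H'$-colouring of a nonempty graph of maximum degree at most 3. Suppose it uses only working colours, and each vertex has three neighbours with distinct positions. Then we may write $v\cdot i$ for the neighbour of $v$ in direction $e_i$. Each map $v\mapsto v\cdot i$ is an involution, and words act from left to right. Call the colouring *locked* if, in addition, $v\cdot w=v$ for all $v$.

In a locked colouring, $b_0=0$ everywhere. For if $b_0(v)=1$, following the flags along $w$ gives $b_6(v\cdot w)=1$, contradicting $b_0b_6=0$.

**Lemma 9** *(i) Some finite graph has a locked colouring if and only if the tiles admit a doubly periodic tiling.*

*(ii) On a connected graph of maximum degree at most 3, any $H'$-colouring which is not locked can be changed, one vertex at a time, into any constant colouring by an escape colour.*

**Proof** (i) In a locked colouring, the permutations $\sigma_1:v\mapsto v\cdot21$ and $\sigma_2:v\mapsto v\cdot31$ commute, because $v\cdot2131\,1213=v\cdot w=v$. The colour at $v\cdot2$ shows that $\tau_0(\sigma_1v)$ fits to the right of $\tau_0(v)$. Similarly, $\tau_0(\sigma_2v)$ fits on top of $\tau_0(v)$. So $(i,j)\mapsto\tau_0(\sigma_1^i\sigma_2^jv)$ is a doubly periodic tiling.

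Conversely, let $T$ be a tiling of the torus $\mathbb Z_m^2$. Put $c_1=(0,0)$, $c_2=(-1,0)$ and $c_3=(0,-1)$. Let $G'$ be the cubic graph on $\mathbb Z_m^2\times\mathbb Z_2^3$ defined by
$$(u,p)\cdot i=(c_i-u,\ p+e_i).$$
Give $(u,p)$ position $p$, tiles $\tau_0=T(u)$ and $\tau_i=T(c_i-u)$, and zero flags. This is an $H'$-colouring. The word $213$ acts on the first coordinate as a point reflection, so $w$ acts as the identity and the colouring is locked.

(ii) Call $v$ *free* if its neighbours which have working colours with $b_0=0$ occupy at most two positions. A free vertex can take an escape colour. Every neighbour of a vertex with an escape colour, or with $b_0=1$, is free. So, once one vertex has an escape colour, connectedness lets us give escape colours to all vertices. These colours form a looped clique, and we are then done.

We may therefore assume that all colours are working colours and no vertex is free. Since the colouring is not locked, $v\cdot w\ne v$ for some $v$. Clear $b_0$ at every vertex, then $b_1$, and so on up to $b_6$. Then, for $t=6,5,\dots,0$ in turn, set $b_t=1$ at $v\cdot w_1\cdots w_t$. Each step is a legal recolouring of one vertex, the last because $v\cdot w\ne v$. Now $b_0(v)=1$, and the neighbours of $v$ are free. $\square$

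**Proof of Theorem 8** Let $k=\Delta-3$. Form $H$ from $H'$ by adding $k$ unlooped *clique colours*, adjacent to each other and to all of $H'$. We show that the answer to Q is yes exactly when there is no doubly periodic tiling.

Suppose there is no such tiling, and take any $H$-colouring of a graph of maximum degree at most $k+3$. While some vertex coloured from $H'$ can take a clique colour, recolour it so. When this stops, each vertex still coloured from $H'$ sees all $k$ clique colours. These vertices therefore induce a graph of maximum degree at most 3. By Lemma 9, applied to each component, we can give them all one fixed escape colour. The clique colours never obstruct this. The remaining vertices can then take the same colour, so the dynamics is ergodic.

Suppose there is such a tiling, and take $G'$ and its locked colouring from Lemma 9. Partition its vertices into sets of four by fixing $u$ and the last coordinate of $p$. Join each set completely to a new copy of $K_k$, coloured with the $k$ clique colours. The resulting graph is $\Delta$-regular.

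Consider any colouring with these positions on $G'$ and these colours on the cliques. It is locked on $G'$, so $b_0=0$ throughout. A vertex of $G'$ sees all clique colours and three distinct positions. It can therefore take only working colours, and its position is forced. A clique vertex sees the other clique colours, and four positions which include both parities, so it cannot change at all. The dynamics thus never leaves this set of colourings, and cannot reach a constant colouring.

This proves the first assertion. For the second, let $H'$ have $h'$ vertices, and choose $k$ with $\varphi(h'+k)\ge h'$. Then $\Delta=k+3\ge h-\varphi(h)$. $\square$

In particular, when $\Delta=3$ no computable function of $h$ can replace the bound $2h$ on the size of a smallest counterexample.

We finish with two questions. Is Q decidable when $h-\Delta$ is bounded, or when $\Delta=\max_w|N_H(w)|-1$? And, since the graphs $H$ of Theorem 1 are very large, how few vertices can $H$ have if some degree $r$ is slow but $r+1$ is not?
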